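# A complete polynomial-time search for consistent covariate adjustment in linear non-Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating a causal effect from observational data usually requires a choice of covariates to adjust for. For linear non-Gaussian models with hidden variables, Entner, Hoyer and Spirtes (2012) showed that a given choice can be validated by testing two regression residuals for independence. Their theorem treats one set at a time, which leaves $2^p$ candidates among $p$ covariates. We show that it suffices to test a single set. This set is computed from one moment matrix in polynomial time, and it passes the test whenever any subset of the covariates satisfies the back-door criterion. Provided the covariates have non-Gaussian disturbances, the result holds for every graph, every value of the coefficients and any number of hidden variables, with no faithfulness assumption. We also give finite-sample guarantees. Finally, we show that a search guided only by the verdicts of the residual test needs exponentially many tests, and that the search becomes NP-hard if the covariates may have Gaussian disturbances.

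## 1 Introduction

An analyst who wants the effect of a treatment $x$ on an outcome $y$, and cannot run an experiment, will often regress $y$ on $x$ and some pre-treatment covariates. The choice of covariates matters. Omitting a common cause can bias the estimate, and so can including a common effect of two hidden causes. The back-door criterion identifies safe, or *admissible*, choices (Pearl, 2009), and such a set can be found efficiently when the causal graph is known (Tian et al., 1998). Usually the graph is unknown.

Entner et al. (2012) showed that in linear non-Gaussian models the data can replace the graph. Their Theorem 1 concerns a fixed covariate set and two regression residuals. If the residuals are independent and the treatment's disturbance is non-Gaussian, the estimate is consistent. If they are dependent, that particular set is not admissible. To find a good set, the authors offer exhaustive search and two greedy heuristics without guarantees.

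In this paper we strengthen the second conclusion from "this set is not admissible" to "no set is admissible", for one set that can be computed in polynomial time (Theorem 1). We also extend the first conclusion: a single linear system returns the causal effect whenever any of the $2^p$ residual tests succeeds, and also in many models with no admissible set (Theorem 2). Theorem 3 gives sample size bounds. Theorem 4 shows that the residual test alone cannot drive an efficient search, and that our assumption on the covariates cannot be dropped.

Related covariate selection methods use forward selection (Zhang and Wiedermann, 2024) or rules that range over subsets (Entner et al., 2013). Another route is to learn the graph first. Overcomplete independent component analysis (ICA) identifies ancestral relations under faithfulness, but requires recovering the mixing vector of every hidden source (Hoyer et al., 2008; Salehkaleybar et al., 2020; Dai et al., 2026). Recursive cumulant methods assume generic parameters and use cumulants whose order grows with the number of confounders (Schkoda et al., 2024; Cai and Hara, 2026). The method of Wang and Drton (2023) allows nonlinear confounding, but exact recovery requires generic parameters and no confounded parent–child pair, and its polynomial bound requires bounded degree. Our search needs none of these conditions. To our knowledge it is the first complete polynomial-time search in this model class.

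Several of our ingredients are known. Quadratic forms vanishing on the columns of a mixing matrix are studied in overcomplete ICA by Wang and Seigal (2024). The dual space underlies methods based on fourth cumulants (De Lathauwer et al., 2007) and on Hessians of the log characteristic function (Yeredor, 2000). Relaxing a product of linear forms to a general polynomial is the device of Vidal et al. (2005). Regressing quadratic statistics on linear ones is classical (Kagan et al., 1973), and removing childless variables one at a time is common in causal discovery (e.g. Tashiro et al., 2014). Our contribution is a deletion rule that is safe even when the quadratic forms do not determine the mixing matrix.

## 2 Model and Method

### 2.1 A Simple Example

Consider the two models with one covariate $w$ discussed by Entner et al. (2012). In the first, $w$ is a common cause and must be adjusted for:

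$$w=e_w,\qquad x=bw+e_x,\qquad y=\alpha x+cw+e_y,\qquad bc\ne0.$$

In the second, $u_1$ and $u_2$ are hidden, and $w$ must be left out:

$$w=u_1+u_2+e_w,\qquad x=u_1+e_x,\qquad y=\alpha x+u_2+e_y.$$

Let all disturbances be non-Gaussian. Each disturbance moves $(w,x,y)$ in a fixed direction, and we look at the quadratic forms that vanish on all these directions.

In the first model, $(x-bw)(y-\alpha x-cw)$ is such a form, because no disturbance affects both factors. Its $w^2$ coefficient is $bc\neq0$. In the second model, $e_w$ moves the data along $(1,0,0)$, so every such form has $w^2$ coefficient zero. This coefficient therefore separates the two cases.

With many covariates of both kinds, the residual test fails unless every one of them is treated correctly. The vanishing forms, however, make up a linear space, which we can examine for one covariate at a time.

### 2.2 Problem Definition

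We use the model of Entner et al. (2012). The variables are a treatment $x$, an outcome $y$, a set $\mathcal W$ of $p$ observed covariates and a finite set $\mathcal U$ of hidden variables. Collected in a vector $\boldsymbol v$, they satisfy

$$\boldsymbol v=\mathbf B\boldsymbol v+\boldsymbol e. \tag{1}$$

The matrix $\mathbf B$ is supported on an unknown directed acyclic graph (DAG) $G$, which has a causal order ending in $x,y$. The disturbances $e_j$ are independent, with mean zero and finite positive variance. The target is the coefficient $\alpha$ of $x$ in the equation for $y$. Solving (1), we write the observed vector as

$$\boldsymbol o=(w_1,\dots,w_p,x,y)^T=\sum_j \boldsymbol m_je_j .$$

For $\mathcal Z\subseteq\mathcal W$, consider the population least squares regressions

$$x=\boldsymbol b^T\boldsymbol z+r_x,\qquad y=ax+\boldsymbol c^T\boldsymbol z+r_y. \tag{2}$$

We say that $\mathcal Z$ is *consistent* if $a=\alpha$, that it *passes* if $r_x$ and $r_y$ are independent, and that it is *admissible* if it blocks all back-door paths from $x$ to $y$. Entner et al. proved that admissible sets pass, and that passing sets are consistent when $e_x$ is non-Gaussian. Our problem is to find a passing set whenever an admissible set exists.

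Let $\mathcal A$ be the unknown set of covariates that are ancestors of $x$ or $y$. We call the model *faithful* if every vanishing partial correlation among observed variables corresponds to a d-separation in $G$.

### 2.3 One Test for All Adjustment Sets

Let $\boldsymbol o'$ be an independent copy of $\boldsymbol o$. Call a quadratic form $Q$ in the observed variables *null* if

$$E\big[\,Q(\boldsymbol o-\boldsymbol o')\mid \boldsymbol o+\boldsymbol o'\,\big]=0\quad\text{almost surely.} \tag{3}$$

Lemma 1 in the appendix shows that $Q$ is null exactly when $EQ(\boldsymbol o)=0$ and $Q(\boldsymbol m_j)=0$ for every non-Gaussian $e_j$.

The null forms can be found without knowing any $\boldsymbol m_j$. Let $\phi(\boldsymbol o)$ list the $d=(p+2)(p+3)/2$ monomials of degree two, and write $Q=\boldsymbol q^T\phi$. Using four independent copies of $\boldsymbol o$, define the symmetric $d\times d$ matrix

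$$\Gamma=E\Big[\phi(\boldsymbol o_1-\boldsymbol o_2)\,\phi(\boldsymbol o_3-\boldsymbol o_4)^T\,e^{-\|\boldsymbol o_1+\boldsymbol o_2-\boldsymbol o_3-\boldsymbol o_4\|^2/2}\Big]. \tag{4}$$

If $\mu$ is the standard Gaussian measure, then

$$\boldsymbol q^T\Gamma\boldsymbol q=\int\Big|E\big[Q(\boldsymbol o-\boldsymbol o')e^{i\boldsymbol t^T(\boldsymbol o+\boldsymbol o')}\big]\Big|^2\,d\mu(\boldsymbol t).$$

So $\Gamma$ is positive semidefinite. By continuity of the integrand and uniqueness of Fourier transforms, $Q$ is null if and only if $\Gamma\boldsymbol q=0$.

For $w\in\mathcal S\subseteq\mathcal W$, call $w$ *removable from* $\mathcal S$ if every null form in the variables $\mathcal S\cup\{x,y\}$ has $w^2$ coefficient zero.

> **Algorithm 1 (Elimination and test)**
>
> Set $\mathcal S:=\mathcal W$.
>
> While some $w$ is removable from $\mathcal S$, delete one such $w$ from $\mathcal S$.
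>
> Set $\mathcal Z^*:=\mathcal S$ and compute the regressions (2) for $\mathcal Z^*$.
>
> If $r_x$ and $r_y$ are independent, return $\mathcal Z^*$ and $a$. Otherwise report that no admissible set exists.

Each round computes the kernel of one principal submatrix of $\Gamma$. Given $\Gamma$, the elimination therefore takes $O(pd^3)=O(p^7)$ arithmetic operations.

The order of the deletions is irrelevant. Call a set *stable* if none of its members is removable from it. A member of a stable set is not removable from any superset, so it is never deleted. Hence $\mathcal Z^*$ is the unique largest stable set.

**Theorem 1.** *In the model of Section 2.2, the following statements hold.*

*(a) If $e_x$ is non-Gaussian and $\mathcal Z^*$ passes, then $\mathcal Z^*$ is consistent.*

*(b) Assume that $e_w$ is non-Gaussian for every $w\in\mathcal W\setminus\mathcal A$. If any subset of $\mathcal W$ is admissible, then $\mathcal Z^*$ passes and is consistent. In particular, if the residuals for $\mathcal Z^*$ are dependent, then no subset of $\mathcal W$ is admissible.*

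*(c) Under the assumption of (b), if the model is faithful and an admissible set exists, then $\mathcal Z^*$ is admissible and contains every inclusion-minimal admissible set.*

All proofs are in the appendix. Part (a) is the result of Entner et al. applied to $\mathcal Z^*$. Parts (b) and (c) are new.

Part (b) has no exceptional parameter values. Paths may cancel, the graph may be dense, and the hidden variables may be Gaussian or non-Gaussian and may far outnumber the observed ones. The algorithm need not recover $\mathcal A$, and it can delete ancestors of $x$ or $y$. The main step of the proof shows that such deletions do no harm.

For almost all coefficients and variances, only admissible sets are consistent. Indeed, consistency means that $x$ and $y-\alpha x$ have zero partial correlation given $\mathcal Z$, which generically forces the corresponding d-separation (Spirtes et al., 2000). For those parameters, under the assumptions on the disturbances in (a) and (b), $\mathcal Z^*$ passes exactly when at least one of the $2^p$ subsets does.

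The null forms can also certify a value of $\alpha$ directly. Consider forms

$$Q=xy-ax^2+P,\qquad\text{where every monomial of $P$ contains a covariate.} \tag{5}$$

Whether such a form is null is a linear condition on $a$ and $P$.

**Theorem 2.** *In the model of Section 2.2, the following statements hold.*

*(a) If $e_x$ is non-Gaussian, every null form of shape (5) has $a=\alpha$.*

*(b) If any subset of $\mathcal W$ passes, a null form of shape (5) exists.*

*(c) Suppose each hidden variable has no parents and is a parent of every observed variable, and $1\le|\mathcal U|\le p(p+3)/2$. Then no set is admissible, yet a null form of shape (5) exists for almost all edge coefficients.*

Parts (a) and (b) contain Theorem 1(a) of Entner et al. and need no further assumption. Identifiability in models like those of (c) is known from other methods (see Tramontano et al., 2025). The point here is that one linear system covers these models and all adjustment sets together.

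The elimination also applies when no temporal order is known.

**Corollary 1.** *Consider a faithful model (1) with an arbitrary causal order, in which all observed variables have non-Gaussian disturbances. For observed variables $s$ and $t$, run the elimination with $s,t$ in place of $x,y$ and all other observed variables as covariates. The following are equivalent: some observed set d-separates $s$ and $t$; the output $\mathcal Z^*$ d-separates them; their partial correlation given $\mathcal Z^*$ is zero.*

Thus the adjacencies of the maximal ancestral graph, and a separating set for every non-adjacent pair, are computable in polynomial time from $\Gamma$ and the covariance matrix. The polynomial bound of Claassen et al. (2013), which uses only conditional independence tests, requires bounded degree.

## 3 Search with Finite Samples

Given a symmetric estimate $\hat\Gamma$ from $n$ independent observations, and constants $\lambda,\theta>0$, put

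$$\hat\tau_{\mathcal S}(w)=\min\big\{\boldsymbol q^T(\hat\Gamma+\lambda I)\boldsymbol q:\ Q\text{ is a form in }\mathcal S\cup\{x,y\}\text{ with $w^2$ coefficient }1\big\}.$$

This is the reciprocal of a diagonal entry of the inverse of a principal submatrix. The sample version of Algorithm 1 treats $w$ as removable when $\hat\tau_{\mathcal S}(w)>\theta$. Call its output $\hat{\mathcal Z}$. Let $\hat\alpha$ be the value of $a$ obtained by minimizing the same objective over the forms (5). If $\hat\Gamma+\lambda I$ is not positive definite, both outputs may be arbitrary.

We measure the strength of the non-Gaussianity by a number $\gamma>0$ such that

$$\boldsymbol q^T\Gamma\boldsymbol q\ \ge\ \gamma\,Q(\boldsymbol m_v)^2\qquad\text{for all $Q$ and all }v\in\mathcal W\cup\{x\}. \tag{6}$$

Such a number exists whenever these $e_v$ are non-Gaussian, because the linear map $\boldsymbol q\mapsto Q(\boldsymbol m_v)$ then vanishes on the kernel of $\Gamma$.

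**Theorem 3.** *(a) Suppose the observed variables have finite fourth moments. Estimate (4) by a symmetrized average over $\lfloor n/4\rfloor$ disjoint quadruples, and take $\lambda=n^{-1/3}$ and $\theta=n^{-1/6}$. Then $P(\hat{\mathcal Z}=\mathcal Z^*)\to1$.*

*(b) Suppose that (6) holds and that $Ev^8\le M$ for every observed $v$. Suppose some admissible set $\mathcal Z$ has a residual product $r_xr_y$ whose coefficient vector has Euclidean norm at most $R$. Fix $\beta\in(0,1]$ and $\delta\in(0,1)$. Take $\theta=\gamma/2$ and $\lambda=\gamma\beta^2/(4R^2)$, and estimate each entry of $\Gamma$ by a median of means. There is an absolute constant $C$ such that, if*

$$n\ \ge\ C\,\frac{M\,d^2R^4}{\gamma^2\beta^4}\,\log\frac d\delta,$$

*then with probability at least $1-\delta$ we have $|\hat\alpha-\alpha|\le\beta$. If also $|b_wc_w|\ge\beta$ for all $w\in\mathcal Z$, then on the same event $\hat{\mathcal Z}$ is admissible.*

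*(c) Suppose the fourth cumulants $\kappa_j$ of the disturbances are finite and nonnegative, and $\kappa_v\ge\kappa>0$ for $v\in\mathcal W\cup\{x\}$. Replace $\Gamma$ by the matrix of fourth cumulants $\operatorname{cum}(o_i,o_j,o_k,o_l)$, with rows $i\le j$ and columns $k\le l$. Then (6) and part (b) hold with $\gamma=\kappa$.*

By (a), the least squares estimate and the independence test have the same limiting behavior after selection as for the fixed set $\mathcal Z^*$.

Part (c) gives a sample size of order $p^4\log p$ for fixed $M,R,\kappa,\beta,\delta$. The number and arrangement of the hidden variables do not enter this bound. Nonpositive cumulants are handled by changing the sign of the matrix. The condition on $b_wc_w$ concerns just one admissible set. Under faithfulness, every minimal admissible set satisfies it for some $\beta>0$, as the proof of Theorem 1(c) shows.

## 4 Limits of Search

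Algorithm 1 uses more than the verdicts of the residual test, and Theorem 1(b) uses non-Gaussianity of disturbances other than $e_x$. Both are needed.

**Theorem 4.** *(a) Consider a deterministic procedure whose only access to the distribution is to ask whether a given set passes. If it finds a passing set whenever an admissible set exists, it needs at least $2^p-1$ queries in the worst case. This holds even if all disturbances are non-Gaussian.*

*(b) Let the distribution of $\boldsymbol o$ be given as a rational linear transformation of independent standard Gaussian and uniform$[-1,1]$ variables. Suppose it is promised to arise from some model with an admissible set and non-Gaussian $e_x$ and $e_y$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a passing set.*

In the setting of (b), Theorem 2 still gives $\alpha$ by linear algebra. The hard part is finding the covariate set.

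## 5 Conclusions

In linear models whose covariates have non-Gaussian disturbances, covariate selection does not require a search over subsets. Linear algebra produces one set, and one residual test either certifies its estimate (when $e_x$ is non-Gaussian) or shows that no admissible set exists.

Our results are theoretical, and we have not evaluated the procedure on data. When fourth cumulants have mixed signs, the procedure remains consistent, but we have not bounded $\gamma$ independently of the hidden structure.

## Appendix: Proofs

We use three classical results, all found in Kagan et al. (1973).

- **Darmois–Skitovitch theorem.** If the $e_j$ are independent and the finite sums $\sum_j\beta_je_j$ and $\sum_j\beta_j'e_j$ are independent, then each $e_j$ with $\beta_j\beta'_j\neq0$ is Gaussian.
- **Cramér's theorem.** If a finite sum of independent variables is Gaussian, so is each summand.
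- **Marcinkiewicz's theorem.** A variable whose log characteristic function is a polynomial near zero is Gaussian.

We also use two facts about DAGs. Ancestors of a set include the set itself, and the *family* of a vertex consists of the vertex and its parents.

- **Moralization** (Lauritzen et al., 1990). Form the undirected graph on the ancestors of $\mathcal Z\cup\{s,t\}$ by making each family a clique. Then $\mathcal Z$ d-separates $s$ and $t$ exactly when it separates them in this *moral graph*.
- **Contraction and intersection** (Pearl, 2009). Write $\perp$ for d-separation, and suppose $s\perp t\mid\mathcal Z\cup\{w\}$. If $s\perp w\mid\mathcal Z$, or if $s\perp w\mid\mathcal Z\cup\{t\}$, then $s\perp t\mid\mathcal Z$.

Lemmas 1–4 hold for model (1) with any causal order.

**Lemma 1.** *A quadratic form $Q$ is null if and only if $EQ(\boldsymbol o)=0$ and $Q(\boldsymbol m_j)=0$ for every non-Gaussian $e_j$. In particular, if two linear combinations of the observed variables are independent, their product is a null form.*

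*Proof.* Put $D_j=e_j-e_j'$ and $S_j=e_j+e_j'$. The pairs $(D_j,S_j)$ are independent across $j$, and $(D_j,S_j)$ has the same law as $(-D_j,S_j)$. Given all the $S_j$, the $D_j$ are therefore independent with mean zero, and

$$E\big[Q(\boldsymbol o-\boldsymbol o')\mid (S_j)_j\big]=\sum_jQ(\boldsymbol m_j)\,E[D_j^2\mid S_j]. \tag{7}$$

Also $EQ(\boldsymbol o-\boldsymbol o')=2EQ(\boldsymbol o)$.

Suppose the two conditions hold. Only Gaussian terms remain in (7), and for these $D_j$ is independent of $S_j$. So (7) is a constant, equal to $2EQ(\boldsymbol o)=0$. Since $\boldsymbol o+\boldsymbol o'$ is a function of the $S_j$, the form is null.

Conversely, let $Q$ be null. Taking expectations gives $EQ(\boldsymbol o)=0$. Let $f_j$ be the characteristic function of $e_j$, and let $\psi_j=\log f_j$, which is twice continuously differentiable near zero. There,

$$E[D_j^2e^{i\xi S_j}]=-2f_j(\xi)f_j''(\xi)+2f_j'(\xi)^2=-2f_j(\xi)^2\psi_j''(\xi).$$

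Multiply (7) by $e^{i\boldsymbol t^T(\boldsymbol o+\boldsymbol o')}$, take expectations, and divide by $-2\prod_jf_j(\boldsymbol m_j^T\boldsymbol t)^2$. For all small $\boldsymbol t$ we obtain

$$\sum_jQ(\boldsymbol m_j)\,\psi_j''(\boldsymbol m_j^T\boldsymbol t)=0.$$

Group the nonzero $\boldsymbol m_j$ into $r$ classes of proportional vectors, with $\boldsymbol m_j=\eta_j\boldsymbol g_k$ in class $k$. Let $\Psi_k$ be the log characteristic function of the sum of $\eta_je_j$ over class $k$. The identity becomes

$$\sum_{k=1}^rQ(\boldsymbol g_k)\,\Psi_k''(\boldsymbol g_k^T\boldsymbol t)=0.$$

Fix $k$ with $Q(\boldsymbol g_k)\ne0$. For each $l\ne k$, choose $\boldsymbol h_l$ with $\boldsymbol g_l^T\boldsymbol h_l=0$ and $\boldsymbol g_k^T\boldsymbol h_l=1$. Taking a finite difference with step $\varepsilon\boldsymbol h_l$ removes term $l$. After doing this for all $l\neq k$, we find that the differences of $\Psi_k''$ of order $r-1$ and step $\varepsilon$ vanish near zero, for all small $\varepsilon$.

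A continuous function with this property is a polynomial near zero. To see this, smooth it by convolution, divide by $\varepsilon^{r-1}$ and let $\varepsilon\to0$. The smoothed functions are polynomials of bounded degree, and so is their limit. Thus $\Psi_k$ is a polynomial near zero. By the theorems of Marcinkiewicz and Cramér, every $e_j$ in class $k$ is Gaussian.

Finally, if linear forms $\ell(\boldsymbol o)$ and $\ell'(\boldsymbol o)$ are independent, their product has mean zero. By the Darmois–Skitovitch theorem, $\ell(\boldsymbol m_j)\ell'(\boldsymbol m_j)=0$ for each non-Gaussian $e_j$. So $\ell\ell'$ is null. □

For the next three lemmas, fix observed variables $s$ and $t$, which take the roles of $x$ and $y$ in the elimination. Let $\mathcal W$ be the other observed variables, and $\mathcal A$ those among them that are ancestors of $s$ or $t$.

Write $L(\mathcal T)$ for the linear span of a set $\mathcal T$ of variables, with covariance as inner product. The variables of the model are linearly independent, so $L(\mathcal T)\cap L(\mathcal T')=L(\mathcal T\cap\mathcal T')$. We say that $\mathcal Z\subseteq\mathcal W$ *splits* if there are linear spaces

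$$\mathcal E\subseteq L(\mathcal Z\cup\{s\}),\qquad \mathcal F\subseteq L(\mathcal Z\cup\{t\}),\qquad \mathcal E+\mathcal F=L(\mathcal Z\cup\{s,t\}),$$

such that the collections of random variables $\mathcal E$ and $\mathcal F$ are independent. This is the property that the elimination preserves.

**Lemma 2.** *Suppose $\mathcal Z\subseteq\mathcal W$ d-separates $s$ and $t$. Then:*

1. *every $\mathcal S$ with $\mathcal Z\cap\mathcal A\subseteq\mathcal S\subseteq\mathcal A$ d-separates $s$ and $t$;*
2. *the residuals of $s$ and $t$ on $\mathcal Z$ are independent;*
3. *$\mathcal A$ splits.*

Statement 1 is standard (see Tian et al., 1998), and statement 2 is a version of Theorem 1(c) of Entner et al. We prove them because the same construction gives statement 3.

*Proof.* 1. The moral graph for $\mathcal S\cup\{s,t\}$ equals that for $\{s,t\}$, and is a subgraph of that for $\mathcal Z\cup\{s,t\}$. Each path from $s$ to $t$ in it therefore meets $\mathcal Z$, necessarily in $\mathcal Z\cap\mathcal A\subseteq\mathcal S$.

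2. Let $\mathcal N$ be the ancestors of $\mathcal Z\cup\{s,t\}$. Delete $\mathcal Z$ from their moral graph, and let $\mathcal C$ be the component of $s$. Then $t\notin\mathcal C$. Let $J$ be the set of $j\in\mathcal N$ whose family meets $\mathcal C$. Since families are cliques, the family of $j$ lies in $\mathcal C\cup\mathcal Z$ if $j\in J$, and in $\mathcal N\setminus\mathcal C$ otherwise. Each $e_j$ lies in the span of its family, so

$$\mathcal E_0:=\operatorname{span}\{e_j:j\in J\}\subseteq L(\mathcal C\cup\mathcal Z),\qquad \mathcal F_0:=\operatorname{span}\{e_j:j\in\mathcal N\setminus J\}\subseteq L(\mathcal N\setminus\mathcal C).$$

These spaces are independent, and they are orthogonal complements in $L(\mathcal N)$.

Let $\rho$ be the residual of $s$ on $\mathcal N\setminus\mathcal C$. It is orthogonal to $\mathcal F_0$, so $\rho\in\mathcal E_0$. Hence

$$s-\rho\in L(\mathcal N\setminus\mathcal C)\cap L(\mathcal C\cup\mathcal Z)=L(\mathcal Z),$$

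and $\rho$ is the residual of $s$ on $\mathcal Z$. In the same way, the residual of $t$ on $\mathcal C\cup\mathcal Z$ lies in $\mathcal F_0$ and equals the residual of $t$ on $\mathcal Z$.

3. By statement 1 we may carry out this construction with $\mathcal Z=\mathcal A$. The observed members of $\mathcal N$ are then exactly $\mathcal A\cup\{s,t\}$. Let $\mathcal E$ and $\mathcal F$ be the intersections of $\mathcal E_0$ and $\mathcal F_0$ with $L(\mathcal A\cup\{s,t\})$. They are independent and satisfy the two required inclusions. It remains to show that they span $L(\mathcal A\cup\{s,t\})$.

Consider an edge $h\to k$ in $\mathcal N$ with $h$ hidden. Both families contain $h$, and $h\notin\mathcal Z$. So each of the statements $h\in J$ and $k\in J$ is equivalent to $h\in\mathcal C$. In particular, $h\in J$ if and only if $k\in J$.

For an observed $v\in\mathcal N$, repeatedly substitute the equations of hidden variables into the equation for $v$. This writes $v$ as a combination of earlier observed members of $\mathcal N$, plus a term $\epsilon_v$. That term involves only $e_v$ and disturbances $e_h$ for which there is a directed path from $h$ to $v$ whose vertices other than $v$ are all hidden. By the previous paragraph, these indices are either all in $J$ or all outside $J$. As $\epsilon_v\in L(\mathcal A\cup\{s,t\})$, it belongs to $\mathcal E$ or to $\mathcal F$. By triangularity, the $\epsilon_v$ span $L(\mathcal A\cup\{s,t\})$. □

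**Lemma 3.** *Suppose $\mathcal Z$ splits. Then:*

1. *the residuals of $s$ and $t$ on $\mathcal Z$ are independent;*
2. *if $w$ is removable from $\mathcal Z$, then $\mathcal Z\setminus\{w\}$ splits.*

*Proof.* 1. The spaces $\mathcal E$ and $\mathcal F$ are orthogonal complements in $L(\mathcal Z\cup\{s,t\})$. The residual of $s$ on $\mathcal Z\cup\{t\}$ is orthogonal to $\mathcal F$, so it lies in $\mathcal E$. It therefore has no $t$ term, and equals the residual of $s$ on $\mathcal Z$. Symmetrically, the residual of $t$ on $\mathcal Z$ lies in $\mathcal F$.

2. Write $\ell_w$ for the coefficient of $w$ in a linear combination $\ell$. For $\ell\in\mathcal E$ and $\ell'\in\mathcal F$, Lemma 1 shows that $\ell\ell'$ is a null form in $\mathcal Z\cup\{s,t\}$. Removability gives $\ell_w\ell'_w=0$ for every such pair. Hence one of the two spaces does not involve $w$ at all. By symmetry, let it be $\mathcal E$.

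Put $\mathcal F'=\{\ell'\in\mathcal F:\ell'_w=0\}$. Any element of $L((\mathcal Z\setminus\{w\})\cup\{s,t\})$ can be written as $\ell+\ell'$ with $\ell\in\mathcal E$ and $\ell'\in\mathcal F$. Comparing coefficients of $w$ gives $\ell'\in\mathcal F'$. Thus $\mathcal E$ and $\mathcal F'$ show that $\mathcal Z\setminus\{w\}$ splits. □

**Lemma 4.** *1. If $\mathcal S\subseteq\mathcal W$ is not contained in $\mathcal A$, there is $w\in\mathcal S\setminus\mathcal A$ such that, for every form $Q$ in $\mathcal S\cup\{s,t\}$, the $w^2$ coefficient of $Q$ equals $Q(\boldsymbol m_w)$.*

*2. Suppose $e_w$ is non-Gaussian for all $w\in\mathcal W\setminus\mathcal A$. Then $\mathcal Z^*\subseteq\mathcal A$. If some subset of $\mathcal W$ d-separates $s$ and $t$, then the residuals of $s$ and $t$ on $\mathcal Z^*$ are independent.*

*Proof.* 1. Let $w$ be the last member of $\mathcal S\setminus\mathcal A$ in a causal order. It has no descendant in $\mathcal A\cup\{s,t\}$, since $w\notin\mathcal A$. By its choice, it has no proper descendant in $\mathcal S\setminus\mathcal A$. So, on the coordinates $\mathcal S\cup\{s,t\}$, the vector $\boldsymbol m_w$ is one at $w$ and zero elsewhere.

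2. By statement 1 and Lemma 1, every set not contained in $\mathcal A$ has a removable member. Hence $\mathcal Z^*\subseteq\mathcal A$.

Suppose a d-separating set exists. We claim that $\mathcal S\cap\mathcal A$ splits throughout the elimination. At the start this is Lemma 2(3). Deleting a variable outside $\mathcal A$ leaves $\mathcal S\cap\mathcal A$ unchanged. If $w\in\mathcal A$ is removable from $\mathcal S$, it is also removable from the subset $\mathcal S\cap\mathcal A$, and Lemma 3(2) applies. This proves the claim. At the end, $\mathcal Z^*=\mathcal Z^*\cap\mathcal A$ splits, and Lemma 3(1) finishes the proof. □

**Proof of Theorem 1(a).** The product $r_xr_y$ has shape (5), and it is null by Lemma 1. Since $\boldsymbol m_x=(0,\dots,0,1,\alpha)^T$, every form of shape (5) satisfies

$$Q(\boldsymbol m_x)=\alpha-a. \tag{8}$$

Lemma 1 now gives $a=\alpha$. □

**Proof of Theorem 1(b).** Replace $y$ by $\tilde y=y-\alpha x$. The result is a model (1) on the graph $G'$ obtained by deleting the edge $x\to y$. A set is admissible in $G$ exactly when it d-separates $x$ and $\tilde y$ in $G'$, and $\mathcal A$ is the same in both graphs.

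This invertible change of coordinates preserves condition (3). It maps forms in $\mathcal S\cup\{x,y\}$ onto forms in $\mathcal S\cup\{x,\tilde y\}$ and leaves every $w^2$ coefficient unchanged. So the elimination returns the same set in both models.

By Lemma 4(2), the residuals of $x$ and $\tilde y$ on $\mathcal Z^*$ are independent. The second residual is then orthogonal to both $\mathcal Z^*$ and $x$, and it has the form $y-\alpha x-\boldsymbol c^T\boldsymbol z$. By uniqueness of least squares it equals $r_y$, and $a=\alpha$. □

The last argument, with Lemma 2(2) in place of Lemma 4(2), also shows that every admissible set passes.

**Proof of Theorem 1(c).** Let $\mathcal Z$ be a minimal admissible set, let $w\in\mathcal Z$, and put $\mathcal Z'=\mathcal Z\setminus\{w\}$. If $b_w=0$, faithfulness gives $x\perp w\mid\mathcal Z'$ in $G$. If $c_w=0$, it gives $y\perp w\mid\mathcal Z'\cup\{x\}$. Either d-separation persists in the subgraph $G'$. Contraction or intersection would then make $\mathcal Z'$ admissible, contrary to minimality.

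So the null form $r_xr_y$ has $w^2$ coefficient $b_wc_w\ne0$ for every $w\in\mathcal Z$. Thus $\mathcal Z$ is stable, and $\mathcal Z\subseteq\mathcal Z^*$. Lemma 4(2) gives $\mathcal Z^*\subseteq\mathcal A$, so $\mathcal Z^*$ is admissible by Lemma 2(1). □

**Proof of Theorem 2.** Part (a) follows from (8) and Lemma 1. For (b), take the product $r_xr_y$ of a passing set.

For (c), any hidden $u$ gives a back-door path $x\leftarrow u\to y$ that cannot be blocked. Let $\mathcal P$ be the space of forms $P$ allowed in (5). Its dimension is $d-3=p(p+5)/2\ge p+|\mathcal U|$. All its members vanish at $\boldsymbol m_x$ and $\boldsymbol m_y$, as does $xy-\alpha x^2$.

Suppose the evaluations at $\boldsymbol m_j$, $j\in\mathcal W\cup\mathcal U$, are linearly independent functionals on $\mathcal P$. Then we can choose $P$ so that $Q=xy-\alpha x^2+P$ vanishes at every $\boldsymbol m_j$. This gives $EQ(\boldsymbol o)=0$, so $Q$ is null.

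Linear independence holds wherever a certain minor, polynomial in the edge coefficients, is nonzero. One example therefore suffices. Set all coefficients between observed variables to zero. The $\boldsymbol m_w$ are then unit vectors, and their evaluations read off the $p$ different $w^2$ coefficients. The $\boldsymbol m_u$ can be chosen freely. Point evaluations span the dual of $\mathcal P$, so we can choose the $\boldsymbol m_u$ one at a time while keeping the functionals independent. □

**Proof of Corollary 1.** If a d-separating set exists, Lemma 4(2) gives independent residuals, and hence zero partial correlation given $\mathcal Z^*$. By faithfulness, zero partial correlation implies that $\mathcal Z^*$ d-separates $s$ and $t$. The remaining implication is immediate. □

**Proof of Theorem 3.** On the event $\|\hat\Gamma-\Gamma\|<\lambda$ (operator norm), the matrix $\hat\Gamma+\lambda I$ is positive definite and

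$$\boldsymbol q^T\Gamma\boldsymbol q\ \le\ \boldsymbol q^T(\hat\Gamma+\lambda I)\boldsymbol q\ \le\ \boldsymbol q^T\Gamma\boldsymbol q+2\lambda\|\boldsymbol q\|^2. \tag{9}$$

(a) The two vectors $\phi$ in (4) are independent, and the exponential is at most one. The summands therefore have finite variance, so $\|\hat\Gamma-\Gamma\|=O_P(n^{-1/2})$ and (9) holds with probability tending to one.

If $w$ is not removable from $\mathcal S$, some fixed null form is feasible in the definition of $\hat\tau_{\mathcal S}(w)$. Then (9) gives $\hat\tau_{\mathcal S}(w)\le2\lambda\|\boldsymbol q\|^2\le\theta$ for large $n$. If $w$ is removable, $\boldsymbol q^T\Gamma\boldsymbol q$ is positive on the feasible affine space. A positive semidefinite quadratic form attains its minimum on an affine space, so $\hat\tau_{\mathcal S}(w)$ is bounded below by a positive constant and exceeds $\theta$ for large $n$. There are finitely many pairs $(\mathcal S,w)$, so with probability tending to one every decision is correct.

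(b) One quadruple gives an unbiased estimate of an entry of $\Gamma$. Its second moment is at most $(\max_iE(o_i-o_i')^4)^2\le256M$. By Chebyshev's inequality, an average over at least $1024Md^2/\lambda^2$ quadruples has error less than $\lambda/d$ with probability at least $3/4$. By Hoeffding's inequality, the median of an odd number $K\ge8\log(d^2/\delta)$ of independent such averages fails to have this accuracy with probability at most $\delta/d^2$.

Estimate the upper triangle in this way and extend by symmetry. Then (9) holds with probability at least $1-\delta$. The stated sample size suffices. Rounding affects only $C$, since $R\ge1$ and since (6) with $Q=x^2$ gives $\gamma\le16\sqrt M$.

Assume (9). The product $r_xr_y$ for $\mathcal Z$ is null and has shape (5). Comparing it with the minimizer that defines $\hat\alpha$, and using (6) and (8), we get

$$\gamma(\hat\alpha-\alpha)^2\le2\lambda R^2=\gamma\beta^2/2.$$

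Now suppose $|b_wc_w|\ge\beta$ on $\mathcal Z$. Whenever $w\in\mathcal Z\subseteq\mathcal S$, the form $r_xr_y/(b_wc_w)$ is feasible, so

$$\hat\tau_{\mathcal S}(w)\le2\lambda R^2/\beta^2=\theta.$$

Hence no member of $\mathcal Z$ is ever deleted. If $\mathcal S\not\subseteq\mathcal A$, the variable $w$ from Lemma 4(1) satisfies $\hat\tau_{\mathcal S}(w)\ge\gamma>\theta$ by (6) and (9), so the elimination does not stop at $\mathcal S$. Whatever the other decisions are, $\mathcal Z\subseteq\hat{\mathcal Z}\subseteq\mathcal A$. By Lemma 2(1), $\hat{\mathcal Z}$ is admissible.

(c) For the cumulant matrix, multilinearity gives

$$\boldsymbol q^T\Gamma\boldsymbol q=\sum_j\kappa_jQ(\boldsymbol m_j)^2.$$

So the matrix is positive semidefinite and satisfies (6) with $\gamma=\kappa$. The sum vanishes for null forms, by Lemma 1 and because Gaussian variables have $\kappa_j=0$. An unbiased estimate of an entry is

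$$o_io_jo_ko_l-o_io_jo'_ko'_l-o_io_ko'_jo'_l-o_io_lo'_jo'_k.$$

By the inequalities of Hölder and Minkowski, its second moment is at most $16M$. The proof of (b) uses no other property of $\Gamma$. □

**Proof of Theorem 4(a).** For each $\mathcal T\subseteq\mathcal W$, define a model with non-Gaussian disturbances of unit variance. Put $w=e_w$ for $w\in\mathcal T$. For $w\notin\mathcal T$, put $w=u_w+u_w'+e_w$, where $u_w$ and $u_w'$ are hidden and have no parents. Let

$$x=\sum_{w\in\mathcal T}w+\sum_{w\notin\mathcal T}u_w+e_x,\qquad y=x+\sum_{w\in\mathcal T}w+\sum_{w\notin\mathcal T}u'_w+e_y.$$

The set $\mathcal T$ is admissible. Suppose $\mathcal Z$ passes. Then $a=1$ by (8) and Lemma 1, so $r_y$ is the residual of $y-x$ on $\mathcal Z$. The covariates are mutually independent. If $w\in\mathcal T\setminus\mathcal Z$, then $e_w$ has coefficient $1$ in both residuals. If $w\in\mathcal Z\setminus\mathcal T$, it has coefficient $-1/3$ in both. Either case contradicts the Darmois–Skitovitch theorem, so $\mathcal T$ is the only passing set.

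After at most $2^p-2$ negative answers, at least two of these models remain possible, and they have no passing set in common. □

**Proof of Theorem 4(b).** We reduce from the NP-complete subset sum problem (Garey and Johnson, 1979): given positive integers $k_1,\dots,k_p$ and $K$, decide whether some of the $k_i$ sum to $K$. Let $w_1,\dots,w_p,u,u'$ be standard Gaussian and $e_x,e_y$ uniform on $[-1,1]$, all independent. Put

$$g=\sum_iw_i+u,\qquad h=\sum_ik_iw_i-Ku+u',\qquad x=g+e_x,\qquad y=x+h+e_y.$$

For any $\mathcal Z$, the partial covariance of $x$ and $y-x$ given $\mathcal Z$ equals that of $g$ and $h$, namely $\sum_{w_i\notin\mathcal Z}k_i-K$. A passing set has $a=1$, so this quantity vanishes. The complement of a passing set therefore solves the instance.

Conversely, suppose the instance has a solution, and let $\mathcal Z$ be its complement. Order the nondegenerate Gaussian vector $(\mathcal W,g,h)$ as $\mathcal Z,g,h,\mathcal W\setminus\mathcal Z$, and regress each coordinate on its predecessors. This gives a linear DAG model with independent Gaussian disturbances. It needs no edge $g\to h$, because the partial covariance is zero.

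Append the equations for $x$ and $y$, and regard $g$ and $h$ as hidden. This model has the same observed distribution. After the edge $x\to y$ is deleted, $\mathcal Z$ separates $\{x,g\}$ from $\{y,h\}$ in the moral graph, so $\mathcal Z$ is admissible. Thus every solvable instance satisfies the promise. Running the supposed algorithm for its polynomial time bound and checking the complement of its output would decide subset sum. □
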